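\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathsf{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\Tht}{\widetilde{\Theta}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\KL}{KL}

\title{Span-Based Sample Complexity of Average-Reward Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

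\begin{document}
\maketitle

\begin{abstract}
We ask how many calls to a generative model are needed to learn $\eps$-optimal stationary policies in a zero-sum stochastic game with simultaneous moves and long-run average reward. Let the game have $S$ states, $A$ and $B$ actions, and bias span at most $\H$. We give an algorithm that needs no knowledge of $\H$ and uses
\[
\Ot\Big(\frac{S(A+B)\H}{\eps^2}\,\min\Big\{S,A,B,\frac{\H}{\eps}\Big\}\Big)
\]
samples. We prove a lower bound of the same form, with $\sqrt S$ in place of $S$ inside the minimum. This determines the minimax sample complexity, up to logarithmic factors, whenever $S\ge\min\{A,B,\H/\eps\}^2$. In large games it is $\Tht(S(A+B)\H^2/\eps^3)$, so the rate $SA\H/\eps^2$ of Markov decision processes has no two-player analogue, even for $\H=1$. A quadratic rate in $1/\eps$ and additive dependence on the actions can be had together, but only at a cost in the number of states: $S^2$ suffices and $S^{3/2}$ is necessary.
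\end{abstract}

\section{Introduction}

Many sequential decision problems have no natural end, and performance in them is measured by the long-run reward per step. The basic statistical question about this criterion is how many samples from a generative model are needed to find a near-optimal policy. For a single agent it was answered by \citet{ZC24}: a weakly communicating Markov decision process (MDP) requires $\Tht(SA\H/\eps^2)$ samples, where $\H$ is the span of the optimal bias. One has to look about $\H/\eps$ steps ahead to solve such a problem, and earlier bounds \citep{WWY22} were cubic in $1/\eps$. The theorem of \citet{ZC24} shows that the long horizon has no statistical cost.

It is natural to ask whether this remains true in the presence of an opponent. The model is then the zero-sum stochastic game with average reward \citep{Shapley53,Gillette57}. If the players have $A$ and $B$ actions, the MDP lower bound gives $\Omt(S(A+B)\H/\eps^2)$. In finite-horizon games with time-dependent transitions, the corresponding single-agent bound is attained \citep{LCWC22}. We show that in average-reward games it is not, and we identify the missing factor.

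\medskip\noindent\textbf{Our contributions~~}
Let $n^\star$ be the minimax sample complexity over games with bias span at most $\H$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to logarithmic factors,
\begin{equation}\label{eq:main}
\min\Big\{\sqrt S,A,B,\frac\H\eps\Big\}\;\lesssim\;\frac{n^\star}{S(A+B)\H/\eps^2}\;\lesssim\;\min\Big\{S,A,B,\frac\H\eps\Big\}.
\end{equation}
In particular, if $S\ge\min\{A,B,\H/\eps\}^2$, then
\[
n^\star=\Tht\Big(\min\Big\{\frac{SAB\,\H}{\eps^2},\ \frac{S(A+B)\H^2}{\eps^3}\Big\}\Big).
\]
The learner must either pay for every pair of actions or pay for every step of the horizon $\H/\eps$. At high accuracy there is a third option, $\Ot(S^2(A+B)\H/\eps^2)$, and no bound of this form can have an exponent of $S$ below $3/2$. We do not determine this exponent exactly.

The upper bound makes no communication or mixing assumption and uses no prior knowledge. It holds in every finite game, relative to any stationary policy that has a certificate of small span, and the algorithm certifies the quality of its own output. The case $B=1$ recovers the weakly communicating rate of \citet{ZC24}.

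\subsection{Comparison with related work on average-reward problems}

Table~\ref{tab} lists the closest results.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\toprule
Setting & Sample complexity & Reference\\\midrule
Average-reward MDP & $\Ot(SA\H/\eps^3)$ and $\Omt(SA\H/\eps^2)$ & \citep{WWY22}\\
Average-reward MDP & $\Ot(SA\H/\eps^2)$ & \citep{ZC24}\\\midrule
Discounted game & $\Ot\big(\frac{SAB}{(1-\gamma)^3\eps^2}\big)$ and $\Omt\big(\frac{S(A+B)}{(1-\gamma)^3\eps^2}\big)$ & \citep{ZKBY23}\\
Time-dependent game, horizon $T$ & $\Tht(S(A+B)T^4/\eps^2)$ & \citep{LCWC22}\\\midrule
Average-reward game & $\Ot\big(\frac{S(A+B)\H}{\eps^2}\min\{S,A,B,\frac\H\eps\}\big)$ & Theorem~\ref{thm:upper}\\
Average-reward game & $\Omt\big(\frac{S(A+B)\H}{\eps^2}\min\{\sqrt S,A,B,\frac\H\eps\}\big)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Sample complexity bounds under a generative model.}\label{tab}
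\end{table}

The MDP result of \citet{ZC24} has since been obtained without knowledge of $\H$ and with oracle inequalities \citep{ZC25}, with sharp logarithmic factors \citep{ZC26}, and by model-free methods \citep{ZC26b,MF26}. It has also been extended to robust MDPs \citep{YCC26}. Our way of adapting to $\H$, which is to keep the best of several certified lower bounds, follows \citep{ZC25}. Average-reward games have been studied in the online setting \citep{BT02,WHL17}, with guarantees in terms of mixing times or diameters. We know of no earlier span-based characterization of their sample complexity.

\subsection{Comparison with related work on games and fixed points}

For discounted games, \citet{ZKBY23} left a gap between $AB$ and $A+B$ and suggested that the additive lower bound might be attainable. \citet{LCWC22} attained the additive bound for finite horizons by running no-regret self-play at each state and step. Our local test uses their sampling scheme, with the multiplicative update of \citep{CMS07} and a product potential as in \citep{GK95}. For episodic games with an unobserved opponent, \citet{LLRZ26} prove a regret bound of order $S\sqrt{AK}$ over $K$ episodes, up to horizon factors. This is an episodic counterpart of our $S^2$ bound.

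We combine local information in three ways, each adapted from a known technique. The first is the leave-one-out argument of \citet{AKY20}. The second is monotone lifting, as used for mean-payoff games \citep{BCDGR11} and for MDPs \citep{SWWYY18}. The third is the halving method of \citet{CLY24} for fixed points of $\ell_\infty$ contractions.

The lower bound needs more than an embedded MDP. Our construction borrows the cheat sheets of \citet{ABK16}, the coset coding of \citet{OW84}, Bloom filters \citep{Bloom70}, and the two-state chain of \citet{JOA10}. The new step is to combine them so that the same states take part in many independent problems, all of which must be solved.

\section{Problem setup and preliminaries}

A game consists of a set $\S$ of $S$ states, action sets $[A]$ and $[B]$, a known reward $r(s,a,b)\in[0,1]$, and an unknown kernel $P(\cdot\mid s,a,b)$. At each step Max picks a row $a$ and Min simultaneously picks a column $b$. A call to the generative model names a triple $(s,a,b)$, possibly adaptively, and returns an independent draw $s'\sim P(\cdot\mid s,a,b)$. For $p\in\Delta([A])$ we write $\E_{s,p,b}$ for the expectation over $a\sim p$ and this $s'$, and we use the same notation when the column is mixed. The value of a matrix game is denoted by $\val$, and $\spn h=\max h-\min h$. The notation $\Ot,\Omt,\Tht$ hides polylogarithmic factors.

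\medskip\noindent\textbf{Average-reward criterion~~}
A stationary policy $\pi:\S\to\Delta([A])$ guarantees the gain
\[
\rho^\pi=\min_s\,\inf_\nu\,\liminf_{T\to\infty}\frac1T\,\E_s^{\pi,\nu}\sum_{t<T}r(s_t,a_t,b_t),
\]
where $\nu$ ranges over all history-dependent policies of Min. We call $(g,h)\in\R\times\R^\S$ a \emph{certificate} for $\pi$ if
\begin{equation}\label{eq:cert}
\E_{s,\pi(s),b}\,[\,r+h(s')\,]\ge g+h(s)\qquad\text{for all }s,b.
\end{equation}
Summing along a trajectory shows that $\rho^\pi\ge g$. Statements for Min follow by exchanging the players and replacing $r$ with $1-r$.

\medskip\noindent\textbf{Complexity parameters~~}
For $\H\ge1$, let $\mathcal G(S,A,B,\H)$ be the class of games in which the ergodic equation
\begin{equation}\label{eq:erg}
\rho^\star+h(s)=\val_{a,b}\ \E_{s,a,b}\,[\,r+h(s')\,],\qquad s\in\S,
\end{equation}
has a solution with $\rho^\star\in\R$ and $\spn h\le\H$. For $B=1$ this class contains all weakly communicating MDPs with optimal bias span at most $\H$. Optimal strategies of the matrix games in \eqref{eq:erg} give each player a certificate of span at most $\H$, so $\rho^\star$ is the value of the game. A pair of stationary policies is \emph{$\eps$-optimal} if each guarantees its player this value up to $\eps$. Finally, $n^\star$ is the least budget with which some algorithm returns an $\eps$-optimal pair with probability at least $3/4$ on every game in the class.

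\section{Main results: upper bounds}\label{sec:upper}

We look for a certificate directly. Fix a span bound $\H$ and an accuracy $\eta$ such that $\H$ and $1/\eta$ are positive integers, and set
\[
\theta=\frac{\eta}{8\H},\qquad \X=\{0,\eta,2\eta,\dots,3\H\}^\S,\qquad K=\Big\lceil\frac{16\log(AB/\delta')}{\theta\eta}\Big\rceil,
\]
where $\delta'\le1/2$ is a failure probability. Given a target gain $g\in[0,1]$ and a vector $x\in[0,3\H]^\S$, Algorithm~\ref{alg:test} tests whether $(g,x)$ can satisfy \eqref{eq:cert} at one state. It uses $(A+B)K$ samples.

\begin{algorithm}[ht]
\caption{Local test at $(s,x,g)$}\label{alg:test}
\begin{algorithmic}[1]
\State Set $w(a)=w'(b)=1$ for all $a,b$. The \emph{score} of a sample $(a,b,s')$ is $r(s,a,b)-g+x(s')-x(s)$.
\For{$t=1,\dots,K$}
\State Let $p_t\propto w$ and $q_t\propto w'$ be probability vectors.
\State For each $a$, draw $b\sim q_t$, sample a score $X$, and multiply $w(a)$ by $1+\theta X/4$.
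\State For each $b$, draw $a\sim p_t$, sample a score $X$, and multiply $w'(b)$ by $1-\theta X/4$.
\EndFor
\State If $\sum_aw(a)\ge1$, \emph{pass} with strategy $\bar p=\frac1K\sum_tp_t$. Otherwise \emph{fail}.
\end{algorithmic}
\end{algorithm}

To \emph{lift $s$ with $p$} means to add $\eta$ to coordinate $s$ of the current vector and to set $\pi(s)=p$. Each of the next three routines takes $g$ and either returns a policy or reports failure.

\begin{description}
\item[\textsc{PlugIn}.] Draw $K$ samples from every $(s,a,b)$, and let $\widehat\E$ denote empirical means. Find the greatest $x\in\X$ such that
\begin{equation}\label{eq:emp}
\val_{a,b}\ \widehat\E_{s,a,b}\,[\,r+x(s')\,]\ge g+x(s)\qquad\text{for all }s.
\end{equation}
Return optimal row strategies of these matrix games, or report failure if there is no such $x$.

\item[\textsc{Sweep}.] Start from $x=0$. In each of $2\H/\eta+1$ rounds, test every state at the current $x$, and then lift every passing state with its strategy. Return $\pi$ if every state has been lifted, and report failure otherwise.

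\item[\textsc{Halve}.] Start from $\Y=\X\cap[0,2\H]^\S$ and $\Z=\X$. While both sets are nonempty, choose $x\in[0,2\H]^\S$ minimizing
\[
f(x)=\frac1{|\Y|}\sum_{y\in\Y}\max_s\,(y-x)(s)+\frac1{|\Z|}\sum_{z\in\Z}\max_s\,(x-z)(s),
\]
and test every state at $x$. Delete $y$ from $\Y$ if a state in $\argmax(y-x)$ fails. Delete $z$ from $\Z$ if a state in $\argmax(x-z)$ passes, and record that state and its strategy as $(s_z,p_z)$. If the loop ends with $\Z\neq\emptyset$, report failure. Otherwise start from $z=0$, repeatedly lift $s_z$ with $p_z$ until $\min z>0$, and return $\pi$.
\end{description}

The first two routines run in time polynomial in $S,A,B,\H/\eta$ and $\log(1/\delta')$. The third takes time exponential in $S$.

\begin{algorithm}[ht]
\caption{Span-agnostic learner with budget $n$ and confidence $\delta$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\delta'=\delta/(2n)$ and $J=(1+\log_2n)^2$. Record an arbitrary policy with label $0$.
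\For{all powers of two $\H$ and $1/\eta$ in $[1,n]$}
\State Select the routine with the smallest worst-case sample bound (Lemma~\ref{lem:routines}).
\State If it fits within $n/J$ samples, run a binary search over $g\in\{\eta,2\eta,\dots,1\}$ with this routine, moving up after a success and down after a failure.
\State Record each returned policy with label $g-3\eta$.
\EndFor
\State Return the recorded policy $\widehat\pi$ with the largest label $\widehat g$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Fix any game, any certificate $(g_0,h)$ with $\spn h\le\H$, where $\H\ge1$, and any $\eps,\delta\in(0,1)$. Algorithm~\ref{alg:main} uses at most $n$ samples. With probability at least $1-\delta$ its output satisfies $\rho^{\widehat\pi}\ge\widehat g$, and it also satisfies $\widehat g\ge g_0-\eps$ provided that
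\[
n\ \ge\ C\,\frac{S(A+B)\H}{\eps^2}\,\min\Big\{S,A,B,\frac\H\eps\Big\}\log^5\frac{2n}\delta .
\]
\end{thm}

\begin{proof}[Proof highlights]
Scores have range of order $\H$, so estimating their means would take $\H^2/\eta^2$ samples. With $\H/\eta^2$ samples one can still place an estimate between the two exponential means $\pm\theta^{-1}\log\E e^{\pm\theta X}$, up to $\eta$. These means can be far apart at a given state. However, an exponential change of variable turns a certificate for either of them into an ordinary certificate, and conversely, at a cost of $O(\theta\H)$ in gain (Lemma~\ref{lem:convert}). This replaces the multistep variance analysis of \citep{ZC24}. It also preserves monotonicity, on which all three routines rely.
\end{proof}

The theorem does not require \eqref{eq:erg} to be solvable. If $V_\gamma$ is the discounted value, then $((1-\gamma)\min V_\gamma,\gamma V_\gamma)$ is a certificate, and $(1-\gamma)V_\gamma$ tends to the average-reward value as $\gamma\to1$ \citep{MN81}. Hence the algorithm is consistent in every game whose value does not depend on the initial state. Running it for both players gives a stopping rule.

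\begin{cor}[Learning without prior knowledge]\label{cor:pac}
There is an algorithm with inputs $\eps,\delta$ that, on any game in $\mathcal G(S,A,B,\H)$, with probability at least $1-\delta$ returns an $\eps$-optimal pair after $\Ot\big(S(A+B)\H\eps^{-2}\min\{S,A,B,\H/\eps\}\big)$ samples.
\end{cor}

\section{Main results: lower bound}\label{sec:lower}

\textsc{Sweep} draws fresh samples in each of about $\H/\eps$ rounds. In an MDP this is wasteful, because one batch can be reused. The next theorem shows that in large games nothing better is possible.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all $S,A,B\ge C$, $\H\ge1$ and $\eps\le1/C$,
\[
n^\star\ \ge\ \frac{S(A+B)\H}{\eps^2}\cdot\frac{M}{C\log^CM},\qquad\text{where } M=\min\Big\{\sqrt S,A,B,\frac\H\eps\Big\}.
\]
\end{thm}

\begin{proof}[Proof highlights]
Suppose $A\ge B$, and let $m\approx M$. A column of a state may be \emph{marked}, which means that one hidden row earns an extra reward of order $\eps$ against it. Checking a column for a mark costs about $A\H/\eps^2$ samples. We build a game with $\Ot(m^2)$ states and $\Ot(m)$ columns in which $\Omega(m^3)$ columns must be checked.

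There are $2m$ classes of $2m$ states each, and every such state has columns for each of $m$ levels. At level $i$, each class contains one marked state, except for one class $\kappa_i$, the \emph{key}. Finding the key takes $\Omega(m^2)$ checks. The key is the address of a table that encodes a secret bit, and optimal play depends on the parity of all $m$ secret bits.

The difficulty is to make a game compute this parity. A state has only one value, but it takes part in $m$ problems. If Max is to win at a state because it is marked at level $i$, then Min must not be able to escape through the unmarked columns of later levels. We therefore store the marked positions of level $i$ in the table of that level, and we let Max challenge a later column by appealing to the table. The table can support these challenges in the game, although the learner cannot read it cheaply before finding the key. Hashing the positions over dyadic blocks of levels keeps the number of states at $\Ot(m^2)$.
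\end{proof}

\section{Conclusion}

Simultaneous moves change the statistical cost of average-reward learning. With enough states, the single-agent rate is multiplied by exactly $\min\{A,B,\H/\eps\}$, up to logarithms, and the resulting rate is attainable without knowing $\H$. Two questions remain when the states are few. One is to close the gap between $\sqrt S$ and $S$ in \eqref{eq:main}. The other is to attain the bound of \textsc{Halve} in polynomial time. Games whose value depends on the initial state, for which even $\eps$-optimal stationary policies may fail to exist, will need different methods.

\appendix

\section{Proofs of the upper bounds}

Let $\H,\eta,\theta,K$ be as in Section~\ref{sec:upper}, and define
\[
F_s^\pm(p,x)=\min_b\ \pm\frac1\theta\log\E_{s,p,b}\exp\big(\pm\theta\,(r+x(s')-x(s))\big).
\]
Both functionals are monotone in the following sense:
\begin{equation}\label{eq:mono}
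x(t)-x(s)\ge x'(t)-x'(s)-c\ \text{ for all }t\quad\Longrightarrow\quad F_s^\pm(p,x)\ge F_s^\pm(p,x')-c .
\end{equation}
The hypothesis holds with $c=0$ when $s$ minimizes $x-x'$.

\subsection{Technical lemmas}

\begin{lem}\label{lem:convert}
(a) If $(g_0,h)$ is a certificate for $\pi_0$ with $g_0\ge0$ and $\spn h\le\H$, then some $x^\star\in\X\cap[0,2\H]^\S$ satisfies $F_s^-(\pi_0(s),x^\star)\ge g_0-2\eta$ for all $s$.

(b) If $x\in[0,3\H]^\S$ and $F_s^+(\pi(s),x)\ge g$ for all $s$, then $\rho^\pi\ge g-\eta$.
\end{lem}

\begin{proof}
(a) Shift $h$ into $[0,\H]^\S$, and let $u=r-g_0\in[-1,1]$. From $e^{-\theta u}\le1-\theta u+\theta^2$ we get
\[
e^{-\theta u}(1-\theta h(s'))\le1-\theta(u+h(s'))+2\theta^2\H .
\]
Put $x=-\theta^{-1}\log(1-\theta h)\in[0,2\H]^\S$. Take expectations, apply \eqref{eq:cert}, and divide by $1-\theta h(s)\ge1/2$. This gives
\[
\E_{s,\pi_0(s),b}\,e^{-\theta(u+x(s')-x(s))}\le1+4\theta^2\H\le e^{\theta\eta}.
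\]
So $F_s^-(\pi_0(s),x)\ge g_0-\eta$. By \eqref{eq:mono}, rounding $x$ down to the grid loses at most another $\eta$.

(b) We may assume $g\ge0$. Evaluating at a maximizer of $x$ shows that $g\le1$. Let $u=r-g$ and $Z=e^{\theta x}\in[1,1+\eta/2]^\S$. Then
\[
e^{\theta u}Z(s')\le Z(s')+(\theta u+\theta^2)Z(s')\le Z(s')+\theta u+\theta\eta .
\]
By hypothesis, the left side has expectation at least $Z(s)$. Hence $(g-\eta,Z/\theta)$ is a certificate for $\pi$.
\end{proof}

\begin{lem}\label{lem:test}
With probability at least $1-3\delta'$, Algorithm~\ref{alg:test} has both of the following properties. If $F_s^-(p,x)\ge g+\eta$ for some $p$, it passes. If it passes, then $F_s^+(\bar p,x)\ge g-\eta$.
\end{lem}

\begin{proof}
Every score satisfies $|\theta X|\le1/2$. For $|v|\le1/2$,
\[
\frac1{1+v/4}\le1-\frac v4+\frac{v^2}{14}\le1-\frac14(1-e^{-v}).
\]
It follows that $w(a)^{-1}\exp\big(\frac14\sum_{j\le t}(1-\E_{s,a,q_j}e^{-\theta X})\big)$, with $w(a)$ taken after round $t$, is a supermartingale. The same argument applies to $w'(b)$. Let $\bar q=\frac1K\sum_tq_t$. By Markov's inequality, with probability at least $1-2\delta'$ the final weights satisfy, for all $a$ and $b$,
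\begin{equation}\label{eq:weights}
\log w(a)\ge\frac K4\big(1-\E_{s,a,\bar q}\,e^{-\theta X}\big)-\log\frac A{\delta'},\qquad
\log w'(b)\ge\frac K4\big(1-\E_{s,\bar p,b}\,e^{\theta X}\big)-\log\frac B{\delta'}.
\end{equation}
Let $W=\sum_aw(a)$ and $W'=\sum_bw'(b)$. In round $t$ these are multiplied by conditionally independent factors with means $1\pm\frac\theta4\E_{s,p_t,q_t}X$. So $WW'$ is a supermartingale, and its final value is at most $AB/\delta'$ with probability at least $1-\delta'$. Assume that both events hold.

Suppose $F_s^-(p,x)\ge g+\eta$. Then $\E_{s,p,\bar q}\,e^{-\theta X}\le e^{-\theta\eta}\le1-\theta\eta/2$, so the same bound holds for some pure row $a$. By \eqref{eq:weights}, $\log w(a)\ge K\theta\eta/8-\log(A/\delta')\ge0$, and the test passes.

Suppose the test passes. Then $w'(b)\le AB/\delta'$ for every $b$, and \eqref{eq:weights} gives
\[
\E_{s,\bar p,b}\,e^{\theta X}\ge1-\frac8K\log\frac{AB}{\delta'}\ge1-\frac{\theta\eta}2\ge e^{-\theta\eta}.\qedhere
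\]
\end{proof}

\begin{lem}\label{lem:lift}
Consider a sequence of rounds of lifts that stays in $\X$ and lifts every state at least once, and at most once per round. Suppose that $F_s^+(p,x)\ge g-\eta$ whenever $s$ is lifted with $p$ in a round that starts at $x$. Then the final policy satisfies $\rho^\pi\ge g-3\eta$.
\end{lem}

\begin{proof}
From the start of the last round in which $s$ is lifted, coordinate $s$ increases by exactly $\eta$ and no coordinate decreases. By \eqref{eq:mono}, the final vector satisfies $F_s^+(\pi(s),x)\ge g-2\eta$. Apply Lemma~\ref{lem:convert}(b).
\end{proof}

\subsection{Analysis of the three routines}

\begin{lem}\label{lem:routines}
\textsc{PlugIn}, \textsc{Sweep} and \textsc{Halve} use at most $S(A+B)K$ times
\[
\min\{A,B\},\qquad 2\H/\eta+1,\qquad 2S\log_2(3\H/\eta+1)+1
\]
samples, respectively. Let $n'$ denote the resulting bound. With probability at least $1-n'\delta'$, the routine has both of the following properties.
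\begin{enumerate}
\item[(i)] Any policy it returns satisfies $\rho^\pi\ge g-3\eta$.
\item[(ii)] It returns a policy if there is a certificate $(g_0,h)$ with $g_0\ge g+3\eta$ and $\spn h\le\H$.
\end{enumerate}
\end{lem}

\begin{proof}
In the situation of (ii), fix $x^\star$ from Lemma~\ref{lem:convert}(a), so that $F_s^-(\pi_0(s),x^\star)\ge g+\eta$ for all $s$.

\smallskip\noindent\textsc{PlugIn}.
Let $x$ be independent of the samples at $s$, and let $Y=r+x(s')-x(s)$. The Chernoff bound shows that each of the inequalities
\begin{equation}\label{eq:chernoff}
-\frac1\theta\log\E_{s,a,b}\,e^{-\theta Y}-\eta\ \le\ \widehat\E_{s,a,b}\,Y\ \le\ \frac1\theta\log\E_{s,a,b}\,e^{\theta Y}+\eta
\end{equation}
holds for all $(a,b)$, except with probability $ABe^{-K\theta\eta}\le\delta'$. By concavity of the logarithm, it then also holds with $a$ replaced by any mixed row. The left inequality shows that $x^\star$ satisfies \eqref{eq:emp}. Solutions of \eqref{eq:emp} are closed under coordinatewise maximum, so there is a greatest one. This proves (ii).

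For (i), fix a state $s$ and a grid value $v$. Let $x^{s,v}$ be the greatest vector in $\X$ whose $s$th coordinate is $v$ and which satisfies \eqref{eq:emp} at all states other than $s$, if such a vector exists. It is independent of the samples at $s$. Let $x$ be the vector found by the routine. Then $x^{s,x(s)}\ge x$, with equality at $s$, so $x^{s,x(s)}$ also satisfies the constraint at $s$. Hence $x^{s,x(s)}=x$. Applying the right inequality of \eqref{eq:chernoff} to all pairs $(s,v)$ gives $F_s^+(\pi(s),x)\ge g-\eta$, and Lemma~\ref{lem:convert}(b) proves (i). We have used $S(3\H/\eta+2)\le n'$ events.

\smallskip
For the other two routines, assume that every test behaves as in Lemma~\ref{lem:test}. This fails with probability at most $n'\delta'$. In the situation of (ii), \eqref{eq:mono} then gives:
\begin{equation}\label{eq:pass}
\text{a test at $x$ passes at every }s\in\argmax(x^\star-x).
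\end{equation}

\noindent\textsc{Sweep}.
No coordinate exceeds $2\H+\eta$, so (i) follows from Lemma~\ref{lem:lift}. For (ii), note that $x$ and $x^\star$ lie on the grid. By \eqref{eq:pass}, $\max(x^\star-x)$ decreases by $\eta$ in each round. It starts at no more than $2\H$ and therefore ends below zero. Thus every coordinate of $x$ ends up positive.

\smallskip\noindent\textsc{Halve}.
The function $f$ is convex and invariant under adding constants. If $\min x=0$, then replacing $x$ by $\min\{x,2\H\}$ leaves the first term of $f$ unchanged and does not increase the second. So the chosen $x$ minimizes $f$ over all of $\R^\S$, and $0\in\partial f(x)$. This means that there are distributions $\alpha_y$ on $\argmax(y-x)$ and $\beta_z$ on $\argmax(x-z)$ with
\[
\frac1{|\Y|}\sum_{y\in\Y}\alpha_y=\frac1{|\Z|}\sum_{z\in\Z}\beta_z=:\mu .
\]
The fraction of $\Y$ that is deleted is at least the $\mu$-mass of the failing states. The fraction of $\Z$ that is deleted is at least the $\mu$-mass of the passing states. Hence $|\Y||\Z|$ at least halves in each round, and there are at most $2\log_2|\X|+1$ rounds.

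In the situation of (ii), \eqref{eq:pass} shows that $x^\star$ is never deleted from $\Y$, so the loop ends with $\Z=\emptyset$. Now suppose that $\Z=\emptyset$, and let $x$ be the point at which $z$ was deleted. Since $s_z$ minimizes $z-x$, we have $F^+_{s_z}(p_z,z)\ge g-\eta$ by \eqref{eq:mono}. We also have $z(s_z)\le\min z+2\H$. So the final sequence of lifts stays in $[0,2\H+\eta]^\S$ and terminates. Lemma~\ref{lem:lift} gives (i).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:pac}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $J$ parameter pairs, so at most $n$ samples are used. With probability at least $1-n\delta'\ge1-\delta$, all calls satisfy Lemma~\ref{lem:routines}. Part (i) then gives $\rho^{\widehat\pi}\ge\widehat g$.

Consider the pair whose span parameter lies in $[\H,2\H)$ and whose accuracy lies in $(\eps/14,\eps/7]$, and let $\iota=\log(2n/\delta)$. Under the stated condition on $n$ we have $K=O(\H\iota/\eps^2)$. The smallest factor in Lemma~\ref{lem:routines} is $O(\iota\min\{S,A,B,\H/\eps\})$, the binary search makes $O(\iota)$ calls, and $J=O(\iota^2)$. So this pair is run if $C$ is large.

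Treat $g=0$ as a success and $g=1+\eta$ as a failure. The search ends with a success at some $g$ and a failure at $g+\eta$. By (ii), $g+\eta>g_0-3\eta$. Therefore $\widehat g\ge g-3\eta\ge g_0-7\eta\ge g_0-\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
For $j=1,2,\dots$, run Algorithm~\ref{alg:main} for each player with budget $2^j$ and confidence $\delta/(4j^2)$. Stop when the two labels, for the rewards $r$ and $1-r$, sum to at least $1-\eps$. With probability at least $1-\delta$, Theorem~\ref{thm:upper} applies to all runs. The labels are then valid guarantees, so they are at most $\rho^\star$ and $1-\rho^\star$, and the returned pair is $\eps$-optimal. The procedure stops once $2^j$ meets the condition of the theorem for accuracy $\eps/2$.
\end{proof}

\section{Proof of the lower bound}

We first construct a \emph{core game}, with known transitions and hidden payments, and compute its values. We then show that its hidden parity is hard to learn from noisy observations. Finally we move the hidden payments into the transitions of a game in $\mathcal G(S,A,B,\H)$. Throughout, $m=2^k\ge2$, and $\Ot$ hides powers of $\log(2m)$ only.

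\subsection{The core game}

\textbf{Hidden data~~}
We call $i\in[m]$ a level, $g\in[2m]$ a class, and $p\in[2m]$ a position. Draw the following independently and uniformly:
\begin{itemize}
\item distinct keys $\kappa_1,\dots,\kappa_m\in[2m]$;
\item for each class $g$, distinct positions $p_{g,1},\dots,p_{g,m}\in[2m]$;
\item bits $z_1,\dots,z_m$. Their parity is denoted by $Z$.
\end{itemize}
The \emph{record} of level $i$ is $u_i=(\kappa_i,(p_{g,i})_g,z_i)\in\F_2^{n_0}$, where $n_0=(2m+1)(k+1)+1$.

Let $n_1=16n_0$, and fix an $n_0\times n_1$ Toeplitz matrix $T$ over $\F_2$ such that
\begin{equation}\label{eq:code}
T^\top v\text{ has at least $n_1/4$ nonzero entries for every }v\ne0 .
\end{equation}
To see that $T$ exists, choose it uniformly. Then $T^\top v$ is uniform for each $v\neq0$, so \eqref{eq:code} fails with probability at most $2^{n_0}e^{-n_1/8}<1$.

For each level $i$ and class $g$, draw a \emph{sheet} $w_{i,g}\in\F_2^{n_1}$. It is uniform if $g\ne\kappa_i$, and uniform subject to $Tw_{i,g}=u_i$ if $g=\kappa_i$. The sheets are independent given the records.

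\medskip\noindent\textbf{Blocks and filters~~}
A \emph{block} is a dyadic subinterval of $[m]$. For $i<\ell$, let $I(i,\ell)$ be the block $I$ containing $i$ with $2|I|\le\ell-i+1<4|I|$. Then
\begin{equation}\label{eq:block}
\max I\le i+|I|-1\qquad\text{and}\qquad\max I+|I|\le\ell .
\end{equation}
For fixed $\ell$, at most three blocks of each size arise in this way, so at most $3k$ arise in total.

Let $\tau=2k+8$, and identify positions with $\F_2^{k+1}$. For each $t\in[\tau]$ and each block $I$, draw an independent uniformly random linear map $\phi_{t,I}$ from positions to an $\F_2$-vector space whose size lies in $[6k|I|,12k|I|)$. These maps are public. Define the filter bit
\[
\Phi(g,p,I,t)=\mathbf 1\{\phi_{t,I}(p)=\phi_{t,I}(p_{g,i})\text{ for some }i\in I\}.
\]
Call the data \emph{regular} if the following holds for every level $\ell$ and every $p\notin\{p_{\kappa_\ell,i}:i<\ell\}$: there is a $t$ with $\Phi(\kappa_\ell,p,I(i,\ell),t)=0$ for all $i<\ell$. For given $\ell$ and $p$, each $t$ fails independently with probability at most $3k/(6k)=1/2$. Hence
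\begin{equation}\label{eq:regular}
\P(\text{the data are not regular})\le2m^22^{-\tau}=1/128 .
\end{equation}

\noindent\textbf{A circuit~~}
We use a Boolean circuit whose inputs are the bits of the true sheets $w_{i,\kappa_i}$. Its outputs are $Z$ and its negation, all filter bits, and the bits $E(g,i)=\mathbf 1\{g\in\{\kappa_1,\dots,\kappa_{i-1}\}\}$ for $i\ge2$. The \emph{level} of a gate is the largest level of an input that feeds into it. There is such a circuit of size $\Ot(m^2)$ and depth $\Ot(1)$ in which $E(g,i)$ has level at most $i-1$ and $\Phi(g,p,I,t)$ has level at most $\max I$.

To build it we use two classical facts. Sorting $n$ items by a comparator network \citep{Batcher68} and multiplying $n$-bit integers \citep{SS71} both take size $n\,\mathrm{polylog}\,n$ and depth $\mathrm{polylog}\,n$. A Toeplitz product is part of a polynomial product, and this reduces to an integer product by spacing the coefficients $O(\log m)$ bits apart. So each record can be decoded with $\Ot(m)$ gates. The bits $Z$ and $E(g,i)$ are then computed with equality tests and trees over dyadic blocks.

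For fixed $(g,I,t)$, the filter bit depends on $p$ only through $\phi_{t,I}(p)$, so one output per hash value is enough. List the $|I|$ hashed positions together with all $O(k|I|)$ possible hash values, and tag the two kinds of entries. Sort by value and tag, compare neighbours to find the occupied values, and sort again by tag and value. This takes $\Ot(|I|)$ gates, and the sum over $(g,I,t)$ is $\Ot(m^2)$. Constants can be built from an input of level $1$. By De Morgan's laws we may take the circuit to consist of binary AND and OR gates over input literals.

Let $D=\Ot(1)$ bound the depth of this circuit and of a sorting network on $2m$ items. Put $R=2D+5$.

\medskip\noindent\textbf{States~~}
Fix an integer $A_0\geq1$. Some states have $A_0$ special rows called \emph{arms}, which keep the play in the same state against every column. An entry in an arm may be \emph{marked}, and $\xi(s,a,b)\in\{0,1\}$ indicates this. Marked entries pay $2$, as do all entries of the delay states defined below. All other entries pay $0$. The random arms below are chosen independently and uniformly.
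\begin{enumerate}
\item \emph{Gates.} Each gate of the circuit is a state. Max chooses an input to move to at an OR gate, and Min does so at an AND gate. At an additional state, the \emph{root}, Max chooses between the gates for $Z$ and for its negation.

\item \emph{Delays.} Each filter output, for a block $I$, has a delay state. From it the play moves to that output with probability $1/(R|I|)$ and otherwise stays.

\item \emph{Members} $(g,p)$. The columns are the pairs $(\ell,t)\in[m]\times[\tau]$. The rows are the arms and the levels $i\in[m]$. Against column $(\ell,t)$, row $i$ moves to the check $C(g,\ell)$ if $\ell<i$, stays if $\ell=i$, and moves to the delay state of $\Phi(g,p,I(i,\ell),t)$ if $\ell>i$. If $p=p_{g,i}$ and $g\ne\kappa_i$, then one random arm is marked in all columns $(i,t)$.

\item \emph{Sorters.} Each class has a sorting network whose inputs are its $2m$ members. Each comparator has two output states. At the larger output Max chooses one of the two inputs to move to, and at the smaller output Min does.

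\item \emph{Checks} $C(g,i)$. Max moves either to the $i$th largest output of the sorter of class $g$ or, if $i\ge2$, to the gate $E(g,i)$.

\item \emph{Literals} $(i,j,\sigma)$, for $j\in[n_1]$ and $\sigma\in\F_2$. This state is the circuit input asserting that $w_{i,\kappa_i}(j)=\sigma$. The columns are the classes $g$. The rows are the arms and the classes $g'$. Against column $g$, row $g'$ stays if $g'=g$ and otherwise moves to $C(g,i)$. In column $g$, one random arm is marked if $w_{i,g}(j)=\sigma$.
\end{enumerate}
There are $\Ot(m^2)$ states, each with at most $A_0+2m$ rows and $m\tau$ columns. Only the marks depend on the hidden data.

\subsection{Values of the core game}

Let $N=12Rm$ and $\gamma=1-1/N$, and let $V$ be the $\gamma$-discounted value of the core game.

\begin{lem}\label{lem:values}
If the data are regular, then $V\ge3N/4$ at true gates and $V\le N/4$ at false gates.
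\end{lem}

\begin{proof}
We construct a potential $x$, with values in $\R\cup\{-\infty\}$, and a stationary strategy for Max such that
\begin{equation}\label{eq:high}
\E[\text{payment}+x(s')]\ge x(s)+1\quad\text{against every column, whenever $x(s)$ is finite.}
\end{equation}
We also construct a potential $y$, with values in $\R\cup\{+\infty\}$, and a stationary strategy for Min such that
\begin{equation}\label{eq:low}
\E[\text{payment}+y(s')]\le y(s)\quad\text{against every row, whenever $y(s)$ is finite.}
\end{equation}
The potential $x$ will be finite at true gates, and $y$ at false gates. The finite values of each will lie in an interval of length $3Rm=N/4$. For any sequence $(x_t)$ in such an interval,
\[
\Big|\sum_{t\ge0}\gamma^t(x_t-x_{t+1})\Big|=\Big|x_0-(1-\gamma)\sum_{t\ge0}\gamma^tx_{t+1}\Big|\le N/4 .
\]
So summing \eqref{eq:high} and \eqref{eq:low} with weights $\gamma^t$ will prove the lemma.

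\smallskip\noindent\emph{The potential for Max.}
Let $j_g$ be the level at which $g$ is the key, or $m+1$ if there is none. Set
\[
x(g,p_{g,i})=-Ri\ \ (i<j_g),\qquad x(C(g,i))=-Ri-D-1\ \ (g\ne\kappa_i),
\]
and set $x=-Ri-D-3$ at true literals of level $i$. All other members, checks and literals, and the root, get $-\infty$. At a gate or comparator output, $x$ is one less than the maximum of the inputs if Max moves there, and one less than their minimum if Min does. At a delay state, $x$ is the potential of its filter output plus $R|I|$. Then \eqref{eq:high} holds at these three kinds of states. Moreover:
\begin{itemize}
\item a true gate of level at most $e$ has $x\ge-Re-2D-3$;
\item for $i<j_g$, the $i$th largest output of the sorter of class $g$ has $x\ge-Ri-D$.
\end{itemize}
The second statement holds because the network sorts the potentials of the members, with a loss of at most one per layer.

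At $C(g,i)$ with $i<j_g$, Max moves to the sorter. With $i>j_g$, she moves to the true gate $E(g,i)$, where $x\ge-R(i-1)-2D-3=-Ri+2$. In both cases $x$ increases by at least $1$.

At a true literal of level $i$, she mixes equally between row $\kappa_i$ and the arm marked in column $\kappa_i$. Against column $\kappa_i$ the play stays, and the expected payment is $1$. Against a column $g\ne\kappa_i$, the play moves with probability $1/2$ to $C(g,i)$, where $x$ is larger by $2$.

At the member $(g,p_{g,i})$ with $i<j_g$, she mixes equally between row $i$ and the marked arm. Consider a column $(\ell,t)$. If $\ell=i$, the play stays and the expected payment is $1$. If $\ell<i$, then $g\ne\kappa_\ell$, and row $i$ moves to $C(g,\ell)$, where $x\ge-Ri+2$. If $\ell>i$, the filter bit is true because $i\in I:=I(i,\ell)$. By \eqref{eq:block}, its delay state has
\[
x\ge-R(i+|I|-1)-2D-3+R|I|=-Ri+2 .
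\]
This proves \eqref{eq:high}. All finite values of $x$ lie in $[-R(m+1),Rm]$.

\smallskip\noindent\emph{The potential for Min.}
Set $y=2R\ell$ at $C(\kappa_\ell,\ell)$, at false literals of level $\ell$, and at the members $(\kappa_\ell,p)$ with $p\notin\{p_{\kappa_\ell,i}:i<\ell\}$. All other members, checks and literals, and the root, get $+\infty$. At a gate or comparator output, $y$ is the maximum or minimum of the inputs, according to who moves. At a delay state, $y$ is the potential of its filter output plus $2R|I|$. Then \eqref{eq:low} holds at these three kinds of states, and a false gate of level at most $e$ has $y\le2Re$.

Consider $C(\kappa_\ell,\ell)$. The gate $E(\kappa_\ell,\ell)$, if present, is false and has level below $\ell$. Exactly $\ell-1$ members of class $\kappa_\ell$ have $y=+\infty$, so the $\ell$th largest output of its sorter has $y=2R\ell$. Thus neither move increases $y$.

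At a false literal of level $\ell$, Min plays column $\kappa_\ell$. This column has no mark, and the play stays or moves to $C(\kappa_\ell,\ell)$.

At a member $(\kappa_\ell,p)$ with finite potential, he plays column $(\ell,t)$, with $t$ given by regularity. This column has no mark, since the class is the key of level $\ell$. The play stays, moves to $C(\kappa_\ell,\ell)$, or moves to the delay state of a false filter bit with block $I=I(i,\ell)$. In the last case $y\le2R(\max I+|I|)\le2R\ell$, by \eqref{eq:block}. This proves \eqref{eq:low}. All finite values of $y$ lie in $[0,3Rm]$.
\end{proof}

\subsection{Hardness of learning the parity}

Suppose that a query names an entry $(s,a,b)$ and a sign $\omega$, and that it is answered by an independent draw from a known distribution $\mu_{\omega,\xi(s,a,b)}$. Assume $\KL(\mu_{\omega,0}\|\mu_{\omega,1})\le d$. A query has \emph{level $i$} if it is made at a literal of level $i$ or in a column $(i,t)$ of a member. Set
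\[
\zeta=10^{-3},\qquad Q_2=\zeta^2A_0/d,\qquad Q_1=mQ_2,\qquad Q_0=\zeta mQ_1 .
\]

\begin{lem}\label{lem:info}
Fix a level $i$. For any algorithm, the probability that it guesses $Z$ correctly and makes at most $Q_0$ queries of level $i$ is at most $0.57$.
\end{lem}

\begin{proof}
We may assume that the algorithm never makes more than $Q_0$ queries of level $i$. Condition on its random seed, on the hash functions, and on all hidden data of the other levels. Then $\kappa=\kappa_i$ and the positions $p_{g,i}$ are independent, and each is uniform on a known set of size $m+1$. Guessing $Z$ amounts to guessing the uniform bit $z_i$.

Say that a query of level $i$ \emph{touches} class $g$ if it is made at a member of $g$ or in column $g$ of a literal. Interrupt the algorithm just before the number of queries touching $\kappa$ would exceed $Q_1$. Let $\mathcal E$ be the event that the algorithm is interrupted or guesses correctly. We compare three experiments.
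\begin{itemize}
\item $\P_1$ is the true experiment.
\item $\P_2$ is the same, except that the sheet $w=w_{i,\kappa}$ is uniform and independent of the record.
\item $\P_3$ is the same as $\P_2$, except that the member $(\kappa,p_{\kappa,i})$ also gets a marked arm at level $i$.
\end{itemize}

\emph{Step 1: $\P_3(\mathcal E)\le1/2+\zeta$.}
Under $\P_3$, the uninterrupted transcript is independent of $(\kappa,z_i)$. So the guess is correct with probability $1/2$, and the expected number of queries touching $\kappa$ is at most $Q_0/m$. By Markov's inequality, an interruption has probability at most $Q_0/(mQ_1)=\zeta$.

\emph{Step 2: $\P_2(\mathcal E)\le\P_3(\mathcal E)+\zeta$.}
Draw the additional arm in both experiments. Under $\P_2$, this arm and the position $p_{\kappa,i}$ are independent of $\kappa$ and of the transcript. Each query touching $\kappa$ therefore hits them with probability at most $1/(mA_0)$. By the chain rule, the joint laws of the hidden variables and the interrupted transcript have divergence at most $Q_1d/(mA_0)=\zeta^2$. Apply Pinsker's inequality.

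\emph{Step 3: $\P_1(\mathcal E)\le\P_2(\mathcal E)+64\zeta+2^{-n_0}$.}
Let $\mathcal O$ consist of the interrupted transcript and all hidden variables other than $w$ and the arms in column $\kappa$ of the literals of level $i$. It determines $\mathcal E$. Given $\mathcal O$, the likelihood factors over the coordinates of $w$, so under $\P_2$ these coordinates are conditionally independent. Let $\beta_j=\E_2[(-1)^{w(j)}\mid\mathcal O]$.

The measure $\P_1$ is $\P_2$ conditioned on $Tw=u_i$. Since $T$ has full rank, this event has probability $2^{-n_0}$ given any record. The likelihood ratio of $\mathcal O$ is therefore
\begin{equation}\label{eq:lr}
\Lambda=2^{n_0}\,\P_2(Tw=u_i\mid\mathcal O)=\sum_{v\in\F_2^{n_0}}(-1)^{v\cdot u_i}\prod_{j:\,(T^\top v)_j=1}\beta_j .
\end{equation}

We show that most $\beta_j$ are small. Call $j$ \emph{heavy} if the two literals $(i,j,0)$ and $(i,j,1)$ together receive more than $Q_2$ queries in column $\kappa$. At most $Q_1/Q_2=m\le n_1/16$ indices are heavy.

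Fix $j$, and also interrupt the algorithm just before $j$ would become heavy. Compare with the experiment in which neither of the two literals has a mark in column $\kappa$. For either value of $w(j)$, the argument of Step 2 bounds the divergence by $Q_2d/A_0=\zeta^2$. Hence the laws of the observations given $w(j)=0$ and given $w(j)=1$ are within $2\zeta$ in total variation. This distance equals the expected absolute posterior bias of $w(j)$. If $j$ is not heavy, the additional interruption does not occur, and that bias is $\beta_j$. It follows that
\[
\P_2\big(j\text{ is not heavy and }|\beta_j|>1/2\big)\le4\zeta .
\]
By Markov's inequality, with probability at least $1-64\zeta$ there are at most $n_1/16$ such indices. Then $|\beta_j|>1/2$ for at most $n_1/8$ indices in all. By \eqref{eq:code}, each term of \eqref{eq:lr} with $v\ne0$ then has absolute value at most $2^{-n_1/8}=2^{-2n_0}$, so $|\Lambda-1|\le2^{-n_0}$. The total variation distance $\E_2(1-\Lambda)_+$ is thus at most $64\zeta+2^{-n_0}$.

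Together the three steps give $\P_1(\mathcal E)\le1/2+66\zeta+2^{-n_0}\le0.57$, since $n_0\ge11$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By symmetry assume $A\ge B$. Let $\eta=200\eps$, which is at most $1/16$ when $C$ is large. Let $m$ be the largest power of two such that the core game has at most $S/2$ states and
\[
4m\le A,\qquad m\tau\le B,\qquad N\le\H/(4\eta).
\]
For large $C$ we have $m\ge2$ and $m=\Omt(M)$. Set $A_0=A-2m\ge A/2$. Take the largest number $L$ of copies of the core game that together have at most $S/2$ states, so that $L=\Omt(S/m^2)$. The copies have independent hidden data.

\medskip\noindent\textbf{The game~~}
A state is a pair $(s,\omega)$, where $s$ is a state of one of the copies and $\omega\in\{\pm1\}$. The reward is known and equals
\[
\frac{1+\omega}4+2\eta\,\mathbf 1\{s\text{ is a delay state}\}\in[0,1].
\]
Given the actions, the two components move independently. With probability $1/N$, the component $s$ jumps to the root of a uniformly random copy, and otherwise it follows the core transition. With probability $1/\H$, the sign $\omega$ is redrawn with mean $8\eta\,\xi(s,a,b)$, and otherwise it is kept. We reach exactly $S,A,B$ by adding duplicate actions and duplicate states that are never entered. This changes neither the values nor the information available.

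Let $\bar V$ be the average of $V$ over the roots, and set
\[
h(s,\omega)=\eta V(s)+\H\omega/4,\qquad\rho^\star=1/4+\eta\bar V/N .
\]
Using $\E\,\omega'=(1-1/\H)\omega+8\eta\xi/\H$, we find that for every pair of actions
\begin{equation}\label{eq:embed}
\E[\,r+h(s',\omega')\,]=\rho^\star+\H\omega/4+\eta\big(\text{core payment}+\gamma\,\E_{\mathrm{core}}V(s')\big).
\end{equation}
So $(\rho^\star,h)$ solves \eqref{eq:erg}. Since $0\le V\le2N$, we have $\spn h\le2\eta N+\H/2\le\H$. The game therefore belongs to $\mathcal G(S,A,B,\H)$ for every value of the hidden data.

\medskip\noindent\textbf{A good policy reveals most parities~~}
Given a stationary policy $\pi$, guess the parity of each copy from the more likely of its two moves at $(\mathrm{root},+1)$. Suppose that at least $L/10$ copies are regular and are guessed wrongly. Let Min play optimally in the matrix games \eqref{eq:erg}, and let $\lambda$ be a stationary distribution of the resulting chain. The gap $\rho^\star+h(s,\omega)-\E[r+h(s',\omega')]$ is nonnegative at every state, and its $\lambda$-average equals $\rho^\star$ minus the stationary reward.

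By Lemma~\ref{lem:values} and \eqref{eq:embed}, the gap at $(\mathrm{root},+1)$ in a regular and wrongly guessed copy is at least $\frac12\eta\gamma\frac N2\ge\eta N/8$. Stationarity gives $\E_\lambda\omega=8\eta\,\E_\lambda\xi\ge0$. Because restarts are independent of the next sign, each state $(\mathrm{root},+1)$ has $\lambda$-mass at least $1/(2NL)$. Hence
\[
\rho^\star-\rho^\pi\ \ge\ \frac L{10}\cdot\frac1{2NL}\cdot\frac{\eta N}8=\frac\eta{160}>\eps .
\]

\noindent\textbf{Counting samples~~}
A sample depends on the marks only through the probability that $\omega$ changes. This probability is $1/(2\H)$ at an unmarked entry and $(1\pm8\eta)/(2\H)$ at a marked one. The Bernoulli bound $\KL(p\|q)\le(p-q)^2/(q(1-q))$ shows that Lemma~\ref{lem:info} applies to each copy with $d=256\eta^2/\H$.

Suppose that an algorithm uses at most $\zeta LmQ_0$ samples. Then at most a fraction $\zeta$ of the pairs (copy, level) receive more than $Q_0$ queries. Averaging Lemma~\ref{lem:info} over these pairs shows that the expected fraction of correct guesses is at most $0.571$. By \eqref{eq:regular}, the expected fraction of copies that are regular and wrongly guessed is at least $0.42$. This fraction is therefore at least $1/10$ with probability at least $0.32/0.9>1/4$. So on some game in the class, the algorithm fails with probability greater than $1/4$. We conclude that
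\[
n^\star>\zeta LmQ_0=\frac{\zeta^4Lm^3A_0}{d}=\Omt\Big(\frac{S(A+B)\H}{\eps^2}\,M\Big),
\]
where the hidden factors are powers of $\log M$. \qed

\end{document}
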